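\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[inline]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}

\title{Subspace Exclusion Codes of Large Dimension Are the Best Linear Coset Codes for Binary Symmetric and Gaussian Eavesdroppers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generator columns of a subspace exclusion code are the vectors of $\mathbb{F}_2^\kappa$ that lie outside a subspace of dimension $u$. Hunn and Harrison proposed these codes for the erasure wiretap channel. We consider instead an eavesdropper with a binary symmetric or binary-input Gaussian channel, keeping the noiseless main channel and uniform message. We prove that, once $\kappa$ exceeds an absolute constant, every subspace exclusion code has strictly smaller Shannon equivocation loss than any inequivalent binary linear coset code of its size. This holds for all $0\le u<\kappa$ and at every noise level, and it includes the simplex and first-order Reed--Muller codes. The proof decomposes equivocation loss over pairs of codewords, and shows that the remainder varies less between codes than the pair term does. The constant is not evaluated.
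\end{abstract}

\section{Introduction}
Coset codes have been the standard construction for wiretap channels since the work of Wyner~\cite{Wyner}. The basic finite-blocklength problem is to find, for a given length and dimension, the code that minimizes the equivocation loss $I(M;Z)$. Hunn and Harrison~\cite{HH} studied this problem for erasures and singled out the \emph{subspace exclusion codes}, known in classical coding theory as MacDonald codes~\cite{MacDonald}. In a constrained continuous relaxation, they proved that the two extreme members of the family are locally optimal for equivocation loss, and that all members are globally optimal for the $\chi^2$ divergence. Erasures reduce equivocation to a matrix rank. Further extremal results in that setting, or for closely related sampling problems, appear in~\cite{Swain,Kovacevic,Gross,Kong}.

No rank formula is available when the eavesdropper's channel makes errors. For symmetric channels, Pathegama and Barg~\cite{PB} showed that the universally optimal codes of~\cite{CZ} minimize R\'enyi leakage of orders $2$ and $\infty$. Both measures depend only on the weight distribution. They left optimality for Shannon mutual information as an open direction. For Gaussian noise, mutual information is concave in the powers assigned to the columns~\cite{PP}, and averaging over symmetries then shows that the codes with $u\le1$ are optimal. That argument does not reach $u\ge2$, and the concavity can fail for other channels~\cite{KM}. The choice of metric also matters: on the binary symmetric channel, simplex codes do not in general minimize decoding error probability among linear codes~\cite{HKL}.

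This paper proves global optimality in equivocation loss for the whole family, on both channels, when $\kappa$ is sufficiently large. The comparison
\begin{enumerate*}
\item is exact for each such $\kappa$;
\item covers every noise level, including those at which the code operates near the secrecy capacity;
\item ranges over all binary linear codes of the same size, with repeated columns allowed; and
\item identifies all minimizers.
\end{enumerate*}

The main difficulty is that competing codes can be extremely close. Near the secrecy capacity, their losses can differ by roughly $8^{-\kappa}$, while a union bound does not even have small relative error there. We instead measure the effect of correlating one pair of codewords in the presence of all the others, and we bound the second derivative of what this pair term leaves out.

Several tools are borrowed. Quadratic interpolation of a pair energy is standard in universal optimality~\cite{CZ}, and the third-moment comparison is familiar from minimum aberration designs~\cite{CH}. Lemma~\ref{lem:comb} contains a version of Fournier's theorem on sets nearly closed under addition~\cite{Fournier}. We also use Gaussian interpolation and replicas~\cite{Slepian,Talagrand}, estimates from the random energy model~\cite{Derrida}, and Lindeberg's replacement method~\cite{Chatterjee}.

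\section{Background}
\subsection{Coset Coding}
Let $G$ be a full-rank binary $\kappa\times n$ matrix, and let $G'$ complete it to an invertible matrix. A uniform message $M$ of $n-\kappa$ bits is sent as $X=MG'+M'G$, where $M'$ consists of $\kappa$ independent uniform bits. The legitimate receiver sees $X$. The eavesdropper's observation $Z$ is the output of one of two memoryless channels:
\begin{itemize}
\item the binary symmetric channel (BSC) with crossover probability $0<p<1/2$;
\item the Gaussian channel, which adds standard normal noise to $\sqrt\gamma\,(-1)^{X_i}$, where $\gamma>0$.
\end{itemize}
For the BSC we set $\ell=\ln((1-p)/p)$ and $\gamma=\ell^2/4$. The Bhattacharyya parameter is $B=1/\cosh(\ell/2)$ for the BSC and $B=e^{-\gamma/2}$ for the Gaussian channel. Information is measured in nats.

\subsection{Equivocation Properties}
Let $W=\mathbb{F}_2^\kappa$, and let $Q_v$ count the columns of $G$ equal to $v\in W$. Since $X$ is uniform and determines $M$,
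\begin{equation}\label{eq:loss}
I(M;Z)=nI(X_1;Z_1)-\kappa\ln2+\cH(Q),\qquad \cH(Q)=H(M'\mid M,Z).
\end{equation}
The best code therefore minimizes $\cH$. By channel symmetry,
\begin{equation}\label{eq:H}
\cH(Q)=\E\ln\Big(1+\sum_{h\ne0}R_h\Big),
\end{equation}
where the zero word is sent and $R_h$ is the likelihood ratio of the word $hG$ to the zero word.

\section{Notation and Definitions}
\subsection{Code Specification}
Throughout, $0\le u<\kappa$ and
\[
N=2^\kappa,\qquad q=2^u,\qquad n=N-q.
\]
The subspace exclusion code for a $u$-dimensional subspace $U$ is $Q^U=1-\mathbf 1_U$. Different choices of $U$ give equivalent codes.

The letters $c,C$ denote positive absolute constants that may change between occurrences. All asymptotic estimates refer to $\kappa\to\infty$ and are uniform in $u$, the code, and the noise level.

Write $\chi_v(h)=(-1)^{v\cdot h}$ and $\hat x(h)=\sum_vx_v\chi_v(h)$. The Euclidean norm satisfies $\|x\|^2=N^{-1}\sum_h\hat x(h)^2$. Let $w(h)$ be the weight of $hG$, and define
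\[
y(h)=2w(h)-n=-\hat Q(h),\qquad A=\sum_v\binom{Q_v}{2},\qquad Y=q+2A,\qquad Y'=\min(Y,n),
\]
\[
\Lambda=\frac1N\sum_{h\ne0}y(h)^2\,(Y'-y(h)).
\]
Here $A$ counts pairs of equal columns, and $\Lambda$ will measure how far the omitted columns are from a subspace. For $Q^U$ and $h\neq0$, we have $y(h)\in\{0,q\}$.

Let $\phi(w)$ be the value of $\E\ln(1+R_h)$ for a word of weight $w$. This is the equivocation of a repetition code, so it is nonincreasing. Its differences are
\[
\delta_r(w)=\sum_{i=0}^r(-1)^i\binom ri\phi(w+i).
\]

We say that the signal-to-noise ratio (SNR) is \emph{high} if $n(1-B)\ge C_0\ln N$, and \emph{low} otherwise. The absolute constant $C_0$ is fixed in Section~\ref{sec:high}, without reference to the low-SNR lemmas.

\subsection{Pair Decomposition}
The remaining definitions concern low SNR, where
\[
\sigma^2:=n\gamma\le3C_0\ln N,\qquad \gamma\le N^{-1+o(1)}.
\]
Let $\mathcal X$ be the set of nonnegative vectors on $W$ with sum $n$, and let $x^\circ\in\mathcal X$ be the constant vector. For $x\in\mathcal X$, let $\cG(x)$ be the equivocation of a uniform $h\in W$ when each $\chi_v(h)$ is observed in independent Gaussian noise with SNR $\gamma x_v$. On the Gaussian channel, $\cH(Q)=\cG(Q)$.

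Let $(\xi_a)_{a\in W}$ be a centered Gaussian vector whose covariance $\Sigma$ has diagonal $\sigma^2$. Define
\[
S=\sum_ae^{\xi_a},\qquad \bar S=\frac{S}{Ne^{\sigma^2/2}},\qquad \pi_a=\frac{e^{\xi_a}}S,\qquad J(\Sigma)=\E[\bar S\ln S]-\sigma^2.
\]
For $\Sigma_x(a,b)=\gamma\hat x(a+b)$, the variable $\bar S$ is the density of the observations relative to pure noise, and $\pi$ is the posterior. The mutual information is $\sigma^2/2-\E[\bar S\ln\bar S]$, so $\cG(x)=J(\Sigma_x)$.

The Gaussian interpolation formula~\cite{Talagrand} says that the derivative of $\E f(\xi)$ with respect to the covariance of an unordered pair $\{a,b\}$ is $\E[\partial^2f/\partial\xi_a\partial\xi_b]$. It applies along segments of covariance matrices, for smooth $f$ whose derivatives grow at most exponentially. Denote derivatives of $J$ with respect to pairs by subscripts. Each new index of differentiation contributes a factor of $\pi$, so
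\begin{equation}\label{eq:Jder}
J_{\{a,b\}}=\E[\bar S\pi_a\pi_b]>0,\qquad
|J_{e_1\cdots e_j}|\le C\,\E\Big[\bar S\prod_{a\in e_1\cup\dots\cup e_j}\pi_a\Big]\quad(1\le j\le3).
\end{equation}

For $|\rho|\le\sigma^2$, let $\Psi(\rho)$ be the change in $J$ when a single pair in $\sigma^2I$ is given covariance $\rho$. The \emph{pair term} and its remainder are
\[
\cP(x)=\frac N2\sum_{h\ne0}\Psi(\gamma\hat x(h)),\qquad \cR(x)=\cG(x)-\cP(x).
\]
Main terms and errors will be measured, respectively, in units of
\[
\omega=N^2\Psi'(0),\qquad \Omega=\omega N^{1/50}.
\]
With $\varepsilon$ as in Lemma~\ref{lem:post} below, call $x\in\mathcal X$ \emph{regular} if
\begin{equation}\label{eq:reg}
\max_{h\ne0}\gamma\hat x(h)\le\varepsilon\ln N\quad\text{and}\quad\gamma\|x-x^\circ\|\le N^{-1/4}.
\end{equation}
The regular vectors form a convex set containing $x^\circ$ and every $Q^U$. Directional derivatives $D^j$ are always taken in directions whose entries sum to zero, and are extended continuously to the boundary of $\mathcal X$. A function is \emph{invariant} if it is unchanged by invertible linear maps of $W$.

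\section{Analytical Results}
We first state six lemmas, whose proofs are in the appendices. The main theorem is then proved separately at high and low SNR. The dimension $\kappa$ is assumed sufficiently large throughout.

\subsection{Supporting Lemmas}
\begin{lemma}\label{lem:comb}
Suppose $Q_0=0$. Then $|y(h)|\le Y'$ for $h\ne0$, and
\begin{equation}\label{eq:mom}
\sum_{h\ne0}y(h)=n,\qquad\sum_{h\ne0}y(h)^2=NY-q^2.
\end{equation}
If $A=0$, then $\Lambda$ is an integer that vanishes exactly for subspace exclusion codes. For any $A$, some $u$-dimensional subspace $U$ satisfies
\begin{equation}\label{eq:stab}
\|Q-Q^U\|^2\le C(A+\Lambda/Y).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:rep}
Suppose $n(1-B)$ exceeds a sufficiently large absolute constant. For every integer $w\ge0.4n$,
\begin{equation}\label{eq:phi}
\frac{cB^{w+1}}{\sqrt w}\le\phi(w)\le B^w,\qquad \delta_3(w)\ge\frac{c(1-B)^3}{\sqrt w}\phi(w).
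\end{equation}
If $w(h)$, $w(h')$ and $w(h+h')$ are all at least $0.4n$, then
\begin{equation}\label{eq:two}
\E\min\{\ln(1+R_h),\ln(1+R_{h'})\}\le C\sqrt n\,e^{-cn(1-B)}\sqrt{\phi(w(h))\phi(w(h'))}.
\end{equation}
\end{lemma}

The next four lemmas assume low SNR.

\begin{lemma}\label{lem:post}
There is an absolute $\varepsilon\in(0,1)$ with the following property. If all off-diagonal entries of $\Sigma$ are at most $\varepsilon\ln N$, then every $I\subset W$ with $2\le|I|\le40$ satisfies
\[
\E\Big[\bar S\prod_{a\in I}\pi_a\Big]\le\omega N^{1/100-|I|}.
\]
Moreover, $\cG(x^\circ)\le\omega N^{o(1)}$.
\end{lemma}

\begin{lemma}\label{lem:pair}
Define the smooth function $\tau$ by $\Psi(-\gamma y)=-\gamma y\Psi'(0)+y^2\tau(y)$. For $|y|\le n$,
\[
\tau(y),\ (y\tau(y))'\ \ge\ \gamma^2\Psi'(0)N^{-o(1)},\qquad -\tau'(y)\ge\gamma^3\Psi'(0)N^{-o(1)}.
\]
Also, $\Psi'(\rho)\ge\Psi'(0)e^{\rho/10}$ for $0\le\rho\le\sigma^2$.
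\end{lemma}

\begin{lemma}\label{lem:hess}
We have $D\cR(x^\circ)=0$ and
\begin{equation}\label{eq:hess0}
|D^2\cR(x^\circ)[d,d]|\le\Omega\gamma^2(d_0^2+\|d\|^2/N).
\end{equation}
For regular $x$,
\begin{equation}\label{eq:hess}
\big|(D^2\cR(x)-D^2\cR(x^\circ))[d,d']\big|\le\Omega\gamma^3\|d\|\,\|d'\|\,\|x-x^\circ\|.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:bsc}
The function $\cG$ is convex, and every code satisfies
\begin{equation}\label{eq:crude}
\cH(Q)=(1+O(n\gamma^2))\,\cG(Q).
\end{equation}
There is a smooth invariant function $\cC$, equal to zero for the Gaussian channel, such that for regular $Q$ and $x$,
\begin{align}
\cH(Q)&=\cG(Q)+\cC(Q)+O(\Omega\gamma^4),\label{eq:fine}\\
|D^2\cC(x)[d,d']|&\le\Omega\gamma^3\|d\|\,\|d'\|.\label{eq:C2}
\end{align}
If also $\max_h|\hat d(h)|\le q$, then for $j=3,4$,
\begin{equation}\label{eq:C34}
|D^j\cG(x)[d,\dots,d]|\le\Omega(\gamma q)^j,\qquad |D^j\cC(x)[d,\dots,d]|\le\Omega\gamma(\gamma q)^j.
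\end{equation}
\end{lemma}

\subsection{Global Optimality of Subspace Exclusion Codes}
\begin{theorem}\label{thm:main}
There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $0\le u<\kappa$, and $n=2^\kappa-2^u$. Suppose the message is uniform, the main channel is noiseless, and the eavesdropper has a BSC with $0<p<1/2$ or a Gaussian channel with $\gamma>0$. Then a full-rank binary $\kappa\times n$ matrix $G$ minimizes $I(M;Z)$ among all such matrices if and only if its columns are the vectors outside a $u$-dimensional subspace, each occurring once.
\end{theorem}

By \eqref{eq:loss}, an equivalent statement is that these codes, used with equiprobable codewords, maximize input-output mutual information among binary linear $[n,\kappa]$ codes.

Replacing a zero column by a nonzero one strictly lowers $\cH$, because the posterior has full support. It therefore suffices to prove
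\begin{equation}\label{eq:goal}
\cH(Q)>\cH(Q^U)
\end{equation}
when $Q_0=0$ and $Q$ is not a subspace exclusion code. We fix such a $Q$. By Lemma~\ref{lem:comb}, $A+\Lambda\ge1$.

\subsection{Proof at High SNR}\label{sec:high}
Let $\cF(Q)=\sum_{h\ne0}\phi(w(h))$. Subadditivity of $\ln(1+t)$ gives
\[
\cH(Q^U)\le\cF(Q^U)\le N\phi(\lceil n/2\rceil)\le NB^{n/2}.
\]
Suppose first that $w(h)<0.4n$ for some $h\neq0$. Then $\cH(Q)\ge\phi(\lceil0.4n\rceil)\ge cB^{0.4n+2}/\sqrt n$, which proves \eqref{eq:goal} if $C_0$ is large.

Now suppose that all nonzero weights are at least $0.4n$. The maximum of nonnegative numbers is at least their sum minus the sum of their pairwise minima. Apply this to the numbers $\ln(1+R_h)$, and use \eqref{eq:H} and \eqref{eq:two}. For a large enough $C_0$, which we now fix,
\[
\cH(Q)\ge(1-N^{-9})\cF(Q).
\]
It remains to prove
\begin{equation}\label{eq:Fgap}
\cF(Q)-\cF(Q^U)\ge cN^{-7}\phi(\lceil n/2\rceil).
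\end{equation}

Put $\delta=cN^{-4}\phi(\lceil n/2\rceil)$. By \eqref{eq:phi} and $1-B\ge1/n$, the difference $\delta_3(w)$ is positive for $w\ge0.4n$ and is at least $\delta$ if also $w\le\lceil n/2\rceil$. The same holds for $\delta_2(w)=\sum_{w'\ge w}\delta_3(w')$. For $r=2,3$ and integers $0.4n\le a_0<\dots<a_r$, the divided differences satisfy
\begin{equation}\label{eq:dd}
(-1)^r\phi[a_0,\dots,a_r]\ge\frac{\delta_r(a_0)}{\prod_{i=1}^r(a_i-a_0)}.
\end{equation}
To see this, lower $\phi(a_0)$ by $\delta_r(a_0)$. All differences $\delta_r(w)$ with $w\ge a_0$ remain nonnegative, and the left side is a nonnegative combination of them.

If $u=0$, the nonzero words have mean weight $N/2$, and by \eqref{eq:mom} their weights are not all equal. Some weight is thus at most $N/2-1$. Comparing $\phi$ with the line through its values at $N/2$ and $N/2+1$ gives $\cF(Q)-\cF(Q^U)\ge\delta$.

If $u\ge1$, write $j=j(h)=y(h)/2$, $j_0=q/2$ and $j_1=j_0+A$, so that $j\le j_1$. Put $f_j=\phi[n/2-1,n/2,n/2+j]$ for $j\notin\{-1,0\}$. Then $\phi(n/2+j)$ is an affine function of $j$ plus $j(j+1)f_j$, where the last term is read as zero at $j=-1,0$. By \eqref{eq:mom}, $\sum_{h\ne0}j$ is the same for both codes, and $\sum_{h\ne0}j(j+1)=N(j_1+1)/2-j_0(j_0+1)$. Hence
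\[
\cF(Q)-\cF(Q^U)=\sum_{h\ne0}j(j+1)(f_j-f_{j_1})+\frac N2\big[(j_1+1)f_{j_1}-(j_0+1)f_{j_0}\big]+j_0(j_0+1)(f_{j_0}-f_{j_1}).
\]
By \eqref{eq:dd}, $f_j$ decreases in $j$ and $(j+1)f_j$ increases for $j\ge1$. Every term is therefore nonnegative.

If $A\ge1$, the bracket is at least $\phi[n/2,N/2,N/2+1]\ge\delta/N^2$. If $A=0$, then \eqref{eq:mom} gives
\[
\sum_{h\ne0}j(j+1)(j_0-j)=N\Lambda/8>0.
\]
Some $j(h)$ thus lies outside $\{-1,0,j_0\}$, and its term is at least $\delta/N^3$. This proves \eqref{eq:Fgap}.

\subsection{Proof at Low SNR}
\subsubsection{Codes that are not regular}
Let $x$ be the last regular point on the segment from $x^\circ$ to $Q$, and put $\eta=\gamma\|x-x^\circ\|$. One inequality in \eqref{eq:reg} is an equality at $x$.

The part of $\cP(x)$ that is linear in $\hat x$ is at least $-\omega\sigma^2/(2N)$. By Lemma~\ref{lem:pair}, the rest is a sum of nonnegative terms and is at least $\omega\eta^2N^{-o(1)}$. If the first inequality in \eqref{eq:reg} is tight, one of these terms is at least $c\omega N^{-1+\varepsilon/10}$. If the second is tight, then $\eta^2=N^{-1/2}$. Lemma~\ref{lem:hess} gives
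\[
|\cR(x)-\cR(x^\circ)|\le\Omega(\gamma^2+\eta^2/N+\eta^3).
\]
Since $\eta\le N^{-1/4}$, both cases yield
\[
\cG(x)\ge\cG(x^\circ)+c\omega N^{-1+\varepsilon/10}.
\]
Convexity now implies $\cG(Q)\ge\cG(x)$.

The off-diagonal entries of $\Sigma_{Q^U}$ are nonpositive, so \eqref{eq:Jder} gives $\cG(Q^U)\le\cG(x^\circ)$. Because $\cG(x^\circ)\le\omega N^{o(1)}$ and $n\gamma^2\le N^{-1+o(1)}$, inequality \eqref{eq:goal} follows from \eqref{eq:crude}.

\subsubsection{The gain in the pair term}
From now on $Q$ is regular. By \eqref{eq:mom}, the linear terms cancel and
\[
\frac2N\big(\cP(Q)-\cP(Q^U)\big)=\sum_{h\ne0}y(h)^2\big[\tau(y(h))-\tau(Y')\big]+N\big[Y\tau(Y')-q\tau(q)\big]+q^2\big[\tau(q)-\tau(Y')\big].
\]
Write $Y\tau(Y')=Y'\tau(Y')+(Y-Y')\tau(Y')$ and note that $q\le Y'$. Lemma~\ref{lem:pair} then gives
\begin{equation}\label{eq:gain}
\cP(Q)-\cP(Q^U)\ge\omega N^{-o(1)}(\gamma^2A+\gamma^3\Lambda).
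\end{equation}

\subsubsection{The change in the remainder}
Write $\cR+\cC=\mathcal T+\cS$, where $\mathcal T$ is the second-order Taylor polynomial at $x^\circ$. Both parts are invariant.

Invertible linear maps act doubly transitively on $W\setminus\{0\}$. On $\{x\in\mathcal X:x_0=0\}$, an invariant quadratic is therefore a constant plus a multiple of $\|x\|^2$. Since $\|Q\|^2-\|Q^U\|^2=2A$, estimates \eqref{eq:hess0} and \eqref{eq:C2} give
\[
|\mathcal T(Q)-\mathcal T(Q^U)|\le\Omega\gamma^2A(N^{-1}+\gamma).
\]

By \eqref{eq:mom}, $Y/2\le\|Q-x^\circ\|^2\le Y$ and $\|Q^U-x^\circ\|^2\le q$. By \eqref{eq:hess} and \eqref{eq:C2}, regular points satisfy
\begin{equation}\label{eq:S2}
|D^2\cS(x)[d,d']|\le C\Omega\gamma^3\|d\|\,\|d'\|\,(1+\|x-x^\circ\|).
\end{equation}
Choose $U$ as in \eqref{eq:stab}. Put $d=Q-Q^U$ and $a=\sum_{v\in U}Q_v$, so that $a\le\|d\|^2$ by integrality. Let $\bar d$ be the average of $d$ under the stabilizer of $U$. It vanishes if $q=1$. Otherwise it equals $a/(q-1)$ on $U\setminus\{0\}$ and $-a/n$ outside $U$, so $\|\bar d\|\le Ca/\sqrt q$.

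Invariance gives $D\cS(Q^U)[d]=D\cS(Q^U)[\bar d]$. Integrate \eqref{eq:S2} from $x^\circ$, where $D\cS$ vanishes, to $Q^U$. This gives
\[
|D\cS(Q^U)[d]|\le C\Omega\gamma^3q\|\bar d\|\le C\Omega\gamma^3\sqrt q\,\|d\|^2.
\]
Taylor's formula from $Q^U$ to $Q$ now yields $|\cS(Q)-\cS(Q^U)|\le C\Omega\gamma^3\sqrt Y\|d\|^2$. Combining these estimates with \eqref{eq:stab}, \eqref{eq:fine} and $\gamma\sqrt Y\le\sqrt2N^{-1/4}$, we obtain
\begin{equation}\label{eq:err}
\big|\cH(Q)-\cH(Q^U)-\cP(Q)+\cP(Q^U)\big|\le C\Omega\big(N^{-1/4}\gamma^2A+Y^{-1/2}\gamma^3\Lambda+\gamma^4\big).
\end{equation}

If $Y\ge N^{1/10}$, this error is smaller than the gain \eqref{eq:gain}. If $Y<N^{1/10}$ and $A\ge1$, then $\Lambda\le2Y^2$, and the error is smaller than the first term of \eqref{eq:gain}. Thus \eqref{eq:goal} holds in both cases.

\subsubsection{Codes with few omitted columns}
The remaining case is $A=0$ and $q<N^{1/10}$. Expand $\cG+\cC$ to third order at $x^\circ$, in the direction $d=Q-x^\circ$ and likewise for $Q^U$. In both cases $|\hat d|\le q$. The terms of order at most two form an invariant quadratic, so they agree for the two codes. By \eqref{eq:fine} and \eqref{eq:C34}, up to an error $O(\Omega\gamma^4q^4)$ we need only compare
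\[
\frac16\sum_{e,f,g}K_eK_fK_g\,J_{efg}(\sigma^2I),\qquad K_{\{a,b\}}=\gamma\hat d(a+b).
\]
The coefficient $J_{efg}(\sigma^2I)$ depends only on the shape of the multigraph with edges $e,f,g$.

Consider any shape other than a triple edge, and let $r$ be its number of vertices. Its coefficient is $O(\Omega N^{-r})$. Dropping the requirement that the vertices be distinct therefore changes its contribution by $O(\Omega(\gamma q)^3/N)$. For independent uniform vertices, the mean of $K_eK_fK_g$ is
\[
\gamma^3d_0^3,\qquad\gamma^3d_0\|d\|^2,\qquad\text{or}\qquad\gamma^3\sum_vd_v^3,
\]
for a forest, a shape with a double edge, or a triangle, respectively. Each of these is the same for the two codes.

Triple edges contribute $-\frac N{12}\gamma^3\Psi'''(0)\sum_{h\ne0}y(h)^3$, and $\sum_{h\ne0}y(h)^3=q(Nq-q^2)-N\Lambda$. Consequently
\[
\cH(Q)-\cH(Q^U)=\frac{N^2}{12}\Psi'''(0)\gamma^3\Lambda+O\big(\Omega\gamma^3(\gamma q^4+q^3/N)\big).
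\]
Since $-\tau'(0)=\gamma^3\Psi'''(0)/6$ and $\Lambda\ge1$, the main term is at least $\omega\gamma^3N^{-o(1)}$. The error is $O(\omega\gamma^3N^{-1/2})$. This proves \eqref{eq:goal} and completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\section{Conclusion}
For large $\kappa$ and $n=2^\kappa-2^u$, a single code, up to equivalence, is the best binary linear coset code against every binary symmetric or Gaussian eavesdropper. Its choice requires no knowledge of the noise level. We have not evaluated $\kappa_0$, and the estimates used here would give a value well beyond practical dimensions. The theorem makes no claim about smaller dimensions, other symmetric channels, or nonlinear encoders.

\appendices

\section{Proof of Lemma \ref{lem:comb}}
Fourier inversion, Parseval's identity and $\|Q\|^2=n+2A$ give \eqref{eq:mom}. Choose a set $T$ of $q$ vectors, including $0$, on which $Q$ vanishes. The integer vector $r=Q-(1-\mathbf 1_T)$ satisfies $\sum_v|r_v|\le\|r\|^2=2A$. Write $\hat T$ for the transform of $\mathbf 1_T$. For $h\ne0$ we have $y=\hat T-\hat r$, so $|y|\le Y$. Clearly $|y|\le n$ as well.

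Define
\[
\Delta=\#\{(a,b)\in T^2:a+b\notin T\}=\frac1N\sum_{h\ne0}\hat T(h)^2(q-\hat T(h)).
\]
If $A=0$, then $\Lambda=\Delta$, which proves the second assertion.

If $A\ge q$, every $U$ satisfies \eqref{eq:stab}. Suppose $A<q$, so that $Y<3q$. We have $\hat T^2\le2y^2+2\hat r^2$ and $0\le q-\hat T\le\min(2q,\,Y'-y+2A)$. It follows that $\Delta\le2\Lambda+20qA$. It now suffices to find $U$ with $|T\triangle U|\le200\Delta/q$. Any $U$ works if $\Delta>q^2/100$.

Otherwise let $f(v)=|T\setminus(T+v)|$. This function is subadditive, with $\sum_{v\in T}f(v)=\Delta$ and $\sum_v(q-f(v))=q^2$. If $f(v)\le q/2$, averaging $f(v)\le f(a)+f(a+v)$ over $a\in T\cap(T+v)$ gives $f(v)\le4\Delta/q\le q/25$. Hence $U=\{v:f(v)\le q/2\}$ is a subspace. The two sums show that $|T\setminus U|\le2\Delta/q\le q/50$ and $|U|\le25q/24$. Since $|U|$ is a power of two, it equals $q$, and $|T\triangle U|\le4\Delta/q$.

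\section{Proof of Lemma \ref{lem:rep}}
Inverting the Mellin transform $\int_0^\infty r^{-s-1}\ln(1+r)\,dr=\pi/(s\sin\pi s)$ on $\operatorname{Re}s=1/2$ gives
\[
\delta_r(w)=\int_{\mathbb R}\lambda(t)^w(1-\lambda(t))^r\mu(t)\,dt,\qquad\mu(t)=\frac1{(1+4t^2)\cosh\pi t}.
\]
Here $\lambda(t)=B\cos\ell t$ for the BSC, and $\lambda(t)=Be^{-2\gamma t^2}$ for the Gaussian channel. The bound $\phi(w)\le B^w$ follows from $\ln(1+r)\le\sqrt r$. In the Gaussian case the integral gives $\phi(w)\ge cB^w/\sqrt{1+w\gamma}\ge cB^{w+1}/\sqrt w$.

For the BSC, let $b_w$ be the law of a simple random walk after $w$ steps. Then
\begin{equation}\label{eq:walk}
\phi(w)=B^w\sum_kb_w(k)g(k\ell),\qquad g(z)=e^{-z/2}\ln(1+e^z).
\end{equation}
Let $s_w$ be the maximum of $g(k\ell)$ over $k\equiv w\pmod2$. The function $g$ is unimodal, so the maximum occurs at $|k|=O(1+1/\ell)$. Also $w\ell^2\ge8w(1-B)$ is large. Hence $\phi(w)\ge cs_wB^w/\sqrt w$. Taking $k=0$ or $1$ shows that $s_w\ge cB$.

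If the channel is Gaussian or $w$ is even, then $\lambda^w\ge0$, and so $\delta_3(w)\ge(1-B)^3\phi(w)$. It remains to treat the BSC with $w$ odd.

Suppose $\ell\ge7$. Then $g(\ell)\ge7e^{-\ell/2}$ and $B\le2e^{-\ell/2}$. The bound $g(z)\le(1+|z|)e^{-|z|/2}$, together with $g(0)=\ln2$, gives $\sum_{k\text{ even}}g(k\ell)<0.73$. Since $b_{w+1}(0)=b_w(1)$, equation \eqref{eq:walk} yields $\phi(w+1)\le\phi(w)/4$. Therefore $\delta_3(w)\ge\phi(w)-3\phi(w+1)\ge\phi(w)/4$.

Suppose $\ell<7$. Divide the line into intervals of length $\pi/\ell$ centered at the points $\pi j/\ell$. The integrand is nonnegative for even $j$. We compare the interval $j=0$ with the union of the odd intervals. We have $|(\ln\mu)'|<6$. Under the probability density proportional to $\cos^w\ell t$ on the central interval, the means of $e^{\pm6|t|}$ tend to $1$ as $w\ell^2\to\infty$. Up to a factor tending to $1$, the ratio of the negative part to the central part is therefore at most
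\[
\Big(\frac{1+B}{1-B}\Big)^3\sum_{j\text{ odd}}\mu(\pi j/\ell)\le V(\ell):=\frac{4.26\,\ell^2e^{-\pi^2/\ell}}{(\ell^2+4\pi^2)\tanh^6(\ell/4)}.
\]
The inequality uses $\cosh z\ge e^{|z|}/2$ and $4/(1-e^{-2\pi^2/7})<4.26$. The function $V$ is increasing, because
\[
\ell^2(\ln V)'=\pi^2+\frac{2\ell}{1+\ell^2/(4\pi^2)}-\frac{3\ell^2}{\sinh(\ell/2)}\ge\pi^2-\frac{4\ell}{1+\ell^2/24}\ge\pi^2-2\sqrt{24}>0.
\]
Moreover $V(7)<0.83$. Thus $\delta_3(w)$ is at least a tenth of the central part, which is at least $c(1-B)^3B^w/\sqrt w$. This proves \eqref{eq:phi}.

For \eqref{eq:two}, write $w=w(h)$ and $w'=w(h')$, and set $s_w=1$ in the Gaussian case. The minimum is at most $\sqrt{s_ws_{w'}}(R_hR_{h'})^{1/4}$. Independence of the coordinates gives
\[
\E(R_hR_{h'})^{1/4}=B^{(w+w')/2}\,\vartheta^{w(h+h')},
\]
where $\vartheta=\sqrt{(1+B)/2}$ for the BSC and $\vartheta=B^{1/4}$ for the Gaussian channel. The lower bounds on $\phi$ complete the proof. In the Gaussian case we also use $\sqrt{1+n\gamma}\,B^{n/20}\le C$.

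\section{Proof of Lemma \ref{lem:post}}
Put
\[
L=\ln N,\quad \Theta(\beta)=L/\beta+\beta\sigma^2/2,\quad\beta_*=\min(1,\sqrt{2L}/\sigma),\quad\beta_r=\max(\beta_*,1/r).
\]
Then $\E S=e^{\Theta(1)}$, and $\Theta(\beta_r)\le\Theta(\beta_2)$ for $r\ge2$. In this proof $\varepsilon$ is fixed before $N\to\infty$, and $C$ does not depend on $\varepsilon$.

We first show that
\begin{equation}\label{eq:tail}
\Pr[\ln S<\Theta(\beta_*)-C\sqrt\varepsilon L]\le3N^{-40}.
\end{equation}
By Gaussian interpolation, $\E e^{-tS}$ can only increase when all off-diagonal entries are raised to $b=\min(\varepsilon L,\sigma^2)$. After this change, $\xi_a=\sqrt b\,g+\sqrt{\sigma^2-b}\,g_a$, with independent standard normal $g$ and $g_a$.

Let $z=\beta_*\sigma\le\sqrt{2L}$. The number of $a$ with $g_a\ge(1-\varepsilon)z$ is binomial, with mean at least $N^{-o(1)}\max(N^\varepsilon,e^{L-z^2/2})$. It exceeds half its mean except with probability $\exp(-N^{\varepsilon/2})$. Also $g\ge-\sqrt{80L}$ except with probability $N^{-40}$. When both events occur,
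\[
\ln S\ge L-z^2/2+z\sigma-C\sqrt\varepsilon L=\Theta(\beta_*)-C\sqrt\varepsilon L.
\]
Now apply $\Pr[S\le1/t]\le e\,\E e^{-tS}$ to the original vector, with $\ln(1/t)=\Theta(\beta_*)-(C+1)\sqrt\varepsilon L$. This proves \eqref{eq:tail}.

Let $r=|I|$ and $\beta=\beta_r$. Then
\[
S\prod_{a\in I}\pi_a\le S^{1-r\beta}\prod_{a\in I}e^{\beta\xi_a},\qquad\E\prod_{a\in I}e^{\beta\xi_a}\le N^{-r+r^2\varepsilon}e^{r\beta\Theta(\beta)}.
\]
If $\beta=1/r$, the power of $S$ disappears. Otherwise $\beta=\beta_*$ and the power is negative. In that case we use the lower bound on $S$ outside the event in \eqref{eq:tail}, and $S\prod\pi_a\le e^{\Theta(\beta)}$ on that event. Both cases give
\begin{equation}\label{eq:up}
\E\Big[\bar S\prod_{a\in I}\pi_a\Big]\le N^{-r+C\sqrt\varepsilon}e^{\Theta(\beta_2)-\Theta(1)}.
\end{equation}

To bound $\omega$ below, take $\Sigma=\sigma^2I$ and $\beta=\beta_2$, and label two coordinates $1,2$. The sum $S'$ of the other terms of $S$ satisfies $\E S'^\beta\le e^{\beta\Theta(\beta)}$. Hence $S'\le4e^{\Theta(\beta)}$ with probability at least $1/2$. Independently, $\xi_1,\xi_2\in[\beta\sigma^2-\sigma,\beta\sigma^2]$ with probability at least $ce^{-\beta^2\sigma^2}$. Therefore
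\[
\omega e^{\Theta(1)}=N^2\,\E\frac{e^{\xi_1+\xi_2}}S\ge ce^{-2\sigma}\exp\big(2L-\beta^2\sigma^2+2\beta\sigma^2-\max\{\Theta(\beta),\beta\sigma^2\}\big).
\]
The argument of $\exp$ equals $\Theta(\beta)$ in each of the cases $\beta=1$, $\beta=\sqrt{2L}/\sigma$ and $\beta=1/2$. Thus $\omega\ge N^{-o(1)}e^{\Theta(\beta_2)-\Theta(1)}$. The first assertion follows from \eqref{eq:up} when $\varepsilon$ is small.

At $x^\circ$, a posterior sample differs from the true value with probability $(1-1/N)\omega$. Since $\omega\ge N^{-C}$, Fano's inequality gives $\cG(x^\circ)\le C\omega\ln N$.

\section{Proof of Lemma \ref{lem:pair}}
Label the correlated pair $1,2$. Let $\nu$ be the probability measure obtained by weighting with $e^{\xi_1+\xi_2}/S$. Differentiation gives
\[
\Psi''/\Psi'=\E_\nu[(1-\pi_1)(1-\pi_2)+\pi_1\pi_2]\in(0,1].
\]
We claim that, for a large absolute $\sigma_0^2\ge120$,
\begin{equation}\label{eq:win}
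\Psi''\ge\Psi'/5,\qquad\Psi'''\ge\Psi'/20
\end{equation}
on $|\rho|\le\sigma^2/2$ if $\sigma\ge\sigma_0$, and on all of $|\rho|\le\sigma^2$ otherwise.

Suppose $\sigma\ge\sigma_0$. Let $(s_1,s_2)$ be $(\xi_1,\xi_2)$ multiplied by its inverse covariance matrix, whose entries are $O(\sigma^{-2})$. Gaussian integration by parts gives $\E_\nu s_i=\E_\nu(1-\pi_i)$, $\E_\nu s_i^2=O(1)$, and
\[
\Psi''/\Psi'=\E_\nu s_1s_2+O(\sigma^{-2}),\qquad\Psi'''/\Psi'=\E_\nu s_1^2s_2^2+O(\sigma^{-2}).
\]
In particular $\E_\nu(s_1+s_2)\ge1$. Before weighting, $\xi_1-\xi_2$ is independent of $\xi_1+\xi_2$ and of the other coordinates. Given those variables, the weight decreases in $|\xi_1-\xi_2|$. Since $s_1-s_2=(\xi_1-\xi_2)/(\sigma^2-\rho)$, it follows that $\E_\nu(s_1-s_2)^2\le2/(\sigma^2-\rho)$. Thus $\E_\nu s_1s_2\ge1/4-O(\sigma^{-2})$, and Jensen's inequality proves \eqref{eq:win}.

If $\sigma<\sigma_0$, both ratios are $1+O(\E_\nu(\pi_1+\pi_2))$. This is $1+O(1/N)$, because $\E[e^{\xi_1+\xi_2}/S]\ge c/N$ and $\E[e^{2\xi_1+\xi_2}/S^2]\le C/N^2$. The claim follows.

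For $\rho\ge0$, all derivatives of $\Psi$ are nonnegative. Indeed, write $1/S=\int_0^\infty e^{-tS}dt$ and $a_t(z)=\exp(z-te^z)$. Then $\Psi^{(j+1)}$ is a positive mixture of the quantities $\E[a_t^{(j)}(\xi_1)a_t^{(j)}(\xi_2)]$. These are nonnegative because $\xi_1,\xi_2$ are conditionally independent and identically distributed. Integrating \eqref{eq:win} up to $\rho/2$ now gives $\Psi'(\rho)\ge\Psi'(0)e^{\rho/10}$.

With $\rho=-\gamma y$, Taylor's formula gives
\[
\tau=\gamma^2\!\int_0^1\!(1-s)\Psi''(s\rho)\,ds,\quad(y\tau)'=\gamma^2\!\int_0^1\!s\Psi''(s\rho)\,ds,\quad-\tau'=\gamma^3\!\int_0^1\!s(1-s)\Psi'''(s\rho)\,ds.
\]
The first two integrands are nonnegative, and $\Psi''(s\rho)\ge c\Psi'(0)$ when $|s\rho|\le1$. Since $|\rho|=O(\ln N)$, the first two bounds follow.

If $\rho\ge-60$, the preceding estimates give $\Psi'''(s\rho)\ge c\Psi'(0)$ throughout the third integral. If $\rho<-60$, that integral equals
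\[
\rho^{-2}\Big(\Psi'(0)+\Psi'(\rho)-2\int_0^1\Psi'(s\rho)\,ds\Big).
\]
By \eqref{eq:win}, $\Psi'(-7)\le\Psi'(0)/4$. Since $\Psi'$ is increasing, the last integral is at most $(7/60+1/4)\Psi'(0)<3\Psi'(0)/8$. The expression is therefore at least $\Psi'(0)/(4\rho^2)$, as required.

\section{Proof of Lemma \ref{lem:hess}}
For $e=\{a,b\}$, put $K_e=\gamma\hat x(a+b)$, $V_e=\gamma\hat d(a+b)$ and $V'_e=\gamma\hat d'(a+b)$. Since $J_e(\sigma^2I)=\Psi'(0)$, we have $D\cR(x^\circ)=0$. Also,
\[
D^2\cR(x)[d,d']=\sum_{e\ne f}V_eV'_f\,J_{ef}(\Sigma_x)+\sum_eV_eV'_e\big(J_{ee}(\Sigma_x)-\Psi''(K_e)\big).
\]

At $x^\circ$ the second sum vanishes. In the first, $J_{ef}$ takes one value when $e,f$ meet and another when they are disjoint. By \eqref{eq:Jder} and Lemma~\ref{lem:post}, these are $O(\omega N^{1/100-3})$ and $O(\omega N^{1/100-4})$. For $d'=d$, the sum of $V_eV_f$ over distinct meeting pairs is $\gamma^2(N^3d_0^2-N^2\|d\|^2)$. Over disjoint pairs it is $O(\gamma^2(N^4d_0^2+N^2\|d\|^2))$. This proves \eqref{eq:hess0}.

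Now let $x$ be regular. For $e\ne f$, interpolate $J_{ef}$ between $\sigma^2I$ and $\Sigma_x$. For $e=f$, interpolate from the covariance matrix whose only nonzero off-diagonal pair is $K_e$; at that matrix, $J_{ee}=\Psi''(K_e)$. Lemma~\ref{lem:post} applies along both segments. The left side of \eqref{eq:hess} is therefore at most
\[
C\omega N^{1/100}\sum_{e,f,g\text{ not all equal}}|V_eV'_fK_g|\,N^{-|e\cup f\cup g|}.
\]
Group the terms by multigraph shape. Each group is bounded by an average over independent uniform vertices, with all three edge functions set to zero on the diagonal.

Two of the three edges are distinct, so the sums of their endpoints are independent and uniform in $W$. Apply Cauchy--Schwarz to the product on those two edges and the factor on the third. The average is at most the product of the three root-mean-square values, which is $\gamma^3\|d\|\,\|d'\|\,\|x-x^\circ\|$ by Parseval's identity. This proves \eqref{eq:hess}.

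\section{Proof of Lemma \ref{lem:bsc}}
Consider any model with independent Gaussian and BSC observations of characters of $h$. Let $\partial_v$ denote differentiation with respect to the Gaussian SNR of $\chi_v$.

Given the current posterior $\pi$ and a function $\Phi$ of it, set
\[
s(z)=\sum_a\pi_ae^{z\chi_v(a)},\qquad F(z)=s(z)\,\Phi\big(\pi e^{z\chi_v}/s(z)\big),\qquad\cL=\tfrac12\Big(\frac{d^2}{dz^2}-1\Big).
\]
After a further Gaussian observation of $\chi_v$ with SNR $t$, the conditional mean of $\Phi$ is $e^{-t/2}\E F(\sqrt t\,g)$, where $g$ is standard normal. Hence $\partial_v^j\E\Phi=\E\,\cL^jF(0)$.

Let $h_1,h_2,\dots$ be conditionally independent posterior samples, called replicas, and let $m_v$ be the posterior mean of $\chi_v$. Evaluating $\cL F(0)$ gives the following formulas, for the equivocation $H$ and for a function $f$ of $r$ replicas:
\begin{align}
\partial_vH&=-\tfrac12\E[1-\chi_v(h_1+h_2)],\label{eq:mmse}\\
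\partial_v\E f&=\E\Big[f\sum_{a<b\le r}(\chi_v(h_a)-m_v)(\chi_v(h_b)-m_v)\Big].\label{eq:replica}
\end{align}
The first is the I-MMSE identity~\cite{GSV}. Together they give $\partial_v\partial_{v'}H=\frac12\E[\operatorname{Cov}_\pi(\chi_v,\chi_{v'})^2]$. This matrix is positive semidefinite by the Schur product theorem, which recovers the convexity in~\cite{PP}.

Each $m_v$ in \eqref{eq:replica} can be written using a new replica. For bounded $j\ge1$, the derivative $\partial_{v_1}\cdots\partial_{v_j}H$ is thus a fixed linear combination of terms
\begin{equation}\label{eq:form}
\E\Big[\mathbf 1_{h_1\ne h_2}\prod_{i\le j}\chi_{v_i}(s_i)\Big],
\end{equation}
where each $s_i$ is a possibly empty sum of the first $2j$ replicas. In particular, it is $O(\Gamma)$, where $\Gamma=\Pr[h_1\ne h_2]\le H$. The same bound holds for derivatives of $\Gamma$.

\emph{Replacing one observation.} Put $\beta=\ell/2=\sqrt\gamma$, and let $F_e$ be the even part of $F$. After one BSC observation, the conditional mean of $\Phi$ is
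\[
\frac{F_e(\beta)}{\cosh\beta}=F(0)+\frac2{\cosh\beta}\int_0^\beta\sinh(\beta-z)\,\cL F_e(z)\,dz.
\]
Suppose $f=\E\Phi$ is $H$, $\Gamma$, or a derivative of bounded order of either. The replica expression for $\cL F$ contains $\mathbf 1_{h_1\ne h_2}$, so its derivatives on $|z|\le1$ are $O(1-\sum_a\pi_a^2)$. Expand $\cL F_e$ with remainder $O(z^8)$ and use $d^2/dz^2=1+2\cL$. The new value of $f$ is
\[
\sum_{j=0}^4b_j\partial_v^jf+O(\gamma^5\Gamma),\qquad b_0=1,\quad b_1=\gamma+O(\gamma^2),\quad b_j=O(\gamma^j).
\]
Let $1+\cE(z)$ be the Taylor polynomial of degree four of $e^{-\gamma z}\sum_jb_jz^j$. Then $\cE(0)=0$, and its coefficients are $O(\gamma^2)$. Comparing with the Taylor expansion for a Gaussian observation of SNR $\gamma$ gives
\begin{equation}\label{eq:step}
f_{\mathrm{BSC}}=(1+\cE(\partial_v))f_{\mathrm{Gaussian}}+O(\gamma^5\Gamma).
\end{equation}
Removing the observation changes $\Gamma$ by a factor $1+O(\gamma)$, and replacing it changes $\Gamma$ by a factor $1+O(\gamma^2)$. Since $n\gamma^2=o(1)$, all values of $\Gamma$ met while replacing the $n$ observations are comparable. Summing \eqref{eq:step} proves \eqref{eq:crude}.

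\emph{The correction term.} Let $v_1,\dots,v_n$ be the columns, and let $H_i$ be the equivocation when the first $i$ observations are Gaussian. Let $P_i$ be the sum of the elementary symmetric polynomials of degrees $0$ to $3$ in $\cE(\partial_{v_1}),\dots,\cE(\partial_{v_i})$. By \eqref{eq:step},
\[
P_{i-1}H_{i-1}=P_iH_i+O\big((\gamma^5+\gamma^2(n\gamma^2)^3)\Gamma\big).
\]
Thus $\cH(Q)=P_nH_n+O(\gamma^4N^{o(1)}\Gamma)$.

Newton's identities express $P_n$ through the power sums $\sum_vQ_v\cE(\partial_v)^j$, $j\le3$. Replace the coefficients $Q_v$ by $x_v$, and define $\cC(x)=(P_n-1)\cG(x)$, without differentiating these coefficients. This function is smooth and invariant. At regular points Lemma~\ref{lem:post} gives $\Gamma\le\omega N^{1/100}$, which proves \eqref{eq:fine}.

By \eqref{eq:form}, $\cC$ is a sum of boundedly many terms
\[
a\,\E\Big[\mathbf 1_{h_1\ne h_2}\prod_{i\le r}\gamma\hat x(s_i)\Big],\qquad1\le r\le3,
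\]
where $a=O(\gamma^r)$ does not depend on $x$, and $|\gamma\hat x|\le\sigma^2$. By \eqref{eq:replica}, a derivative in direction $d$ either replaces one $\hat x$ by $\hat d$ or introduces a factor $\gamma\hat d(s)$. Hence, for $1\le j\le4$, $|D^j\cC(x)[d^{(1)},\dots,d^{(j)}]|$ is at most $\gamma^{j+1}N^{o(1)}$ times a bounded sum of expectations
\[
\E\Big[\mathbf 1_{h_1\ne h_2}\prod_{i\le j}|\hat d^{(i)}(s_i)|\Big],
\]
each involving at most $40$ replicas. The same holds for $\cG$ with $\gamma^j$ in place of $\gamma^{j+1}$. This proves \eqref{eq:C34}.

For $j=2$, split each expectation according to which replicas coincide. There are at least two distinct values. By Lemma~\ref{lem:post}, each part is at most $\omega N^{1/100}$ times the corresponding average over independent uniform values. In that average, each $s_i$ is either uniform or identically zero. Since $\hat d(0)=\hat d'(0)=0$, Cauchy--Schwarz bounds the average by $\|d\|\,\|d'\|$. This proves \eqref{eq:C2}.

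\end{document}
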